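\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\fW}{\mathfrak W}

\begin{document}
\title{Receive Diversity against a State-Constrained Jammer: A Parity Proof of the Three-Branch Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bit is sent over three binary symmetric channels with independent noise, while a jammer selects one of two states, the same for all three branches. Arendt, N\"otzel and Boche showed that this Arbitrarily Varying Channel (AVC) is not symmetrizable under three hypotheses: no crossover probability equals $1/2$, the two crossover probabilities of each branch differ, and on at least one branch they do not sum to one. Their proof rests on a uniqueness theorem for tensor decompositions. We give a proof of a few lines, which compares the means of the three outputs and of their product and ends in the equation $\lambda^3=\lambda$. It uses no auxiliary theorem and does not need the second hypothesis. The same computation determines all symmetrizable channels of this two-state family, for any number of branches. With the standard coding theorems, it follows that the deterministic and the common randomness-assisted capacity (average error, no power constraints) coincide on the whole family.
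\end{abstract}

{\smallskip\bf Keywords:} arbitrarily varying channel, symmetrizability, receive diversity, parity, super-activation.

\section{Introduction}
Vehicles that share a frequency band without central coordination have to cope with interference whose statistics they do not know. The Arbitrarily Varying Channel (AVC) of Blackwell, Breiman and Thomasian \cite{BBT} describes this situation by handing the channel state to a jammer. Under the average error criterion, the success of deterministic coding is decided by symmetrizability, that is, by whether the jammer can imitate the sender. Ericson \cite{Ericson} showed that a symmetrizable AVC has deterministic capacity zero, and Csisz\'ar and Narayan \cite{CN} proved the converse. By a theorem of Ahlswede \cite{Ahlswede}, a positive deterministic capacity equals the capacity with Common Randomness (CR).

Arendt, N\"otzel and Boche \cite{ANB,ANBj} asked how many receive antennas are needed to rule out symmetrizability when the jammer has to use the same state on all of them. Their main theorem \cite[Theorem~1]{ANB} says that three binary symmetric branches with two states suffice, outside an explicit set of exceptional parameters. From it they deduced super-activation: branches of capacity zero can have positive capacity when used together.

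The proof in \cite{ANB} attaches an invertible $2\times2$ matrix to each branch, conjugates the bit flip by these matrices, and rewrites symmetrizability as an equation between threefold tensors. Deterministic jamming strategies are treated separately. For strategies of full support, the decisive step is the uniqueness theorem of dependent component analysis, due to N\"otzel and Swetly \cite[Theorem~1]{NS}, which forces the conjugated matrices to be permutations. That theorem is closely related to Kruskal's uniqueness theorem \cite{Kruskal} and to the identifiability results derived from it \cite{AMR}. In later work \cite{ANBblock}, Arendt, N\"otzel and Boche obtained non-symmetrizability from left-invertibility of the channel matrix. Their application concerns repetitions of one and the same channel, and for binary alphabets and two states its bound asks for four repetitions. We know of no earlier proof of the three-branch theorem that avoids a uniqueness theorem.\footnote{Theorem numbers and comparisons refer to the arXiv version \cite{ANB}. We have not examined the proofs in the journal version \cite{ANBj}.}

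In this contribution, we replace that argument by a computation of four means. Write bits as signs $\pm1$, and let $a_i$ and $b_i$ be the mean output of branch $i$ for input $1$ in the two states. Suppose that these six numbers are nonzero and that the jammer symmetrizes the channel. The single outputs show that $b_i=-\lambda a_i$ for one number $\lambda>0$, which depends only on the jammer's strategy. The product of the three outputs, that is, their parity, shows that $b_1b_2b_3=-\lambda a_1a_2a_3$ for the \emph{same} $\lambda$. Hence $\lambda^3=\lambda$, so $b_i=-a_i$ for all $i$, which is the case that the theorem excludes.

The ingredients are classical. That biases multiply under parity is familiar from Gallager's analysis of parity-check codes \cite{Gallager}. Means of products are the standard tool for studying mixtures of product distributions, see for example \cite{Blischke,GS}, and the cancellation of opposite components in odd moments is noted in \cite{SW}. Our observation is that, for the question of symmetrizability, the odd moments involve a single unknown, so the mixture never has to be identified. This also settles the general case of two branches, which was left open in \cite{ANB}.

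\medskip\noindent
{\bf Outline of the paper.} Sections~\ref{sec:model} and~\ref{sec:codes} fix the channel model and the performance measures. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes. The proof of the main theorem needs only Definitions~\ref{def:channel} and~\ref{def:symm}.

\section{System Model and Channel Parameters}\label{sec:model}
We write $[K]:=\{1,\ldots,K\}$, and $\mathcal P(\mathcal A)$ for the set of probability distributions on a finite set $\mathcal A$. For $v\in\mathbb R^K$ and $T\subseteq[K]$, we put
\begin{align*}
v_T:=\prod_{i\in T}v_i,\qquad v_\emptyset:=1.
\end{align*}
The bits $0$ and $1$ are renamed $1$ and $-1$, so that $\mathcal X=\mathcal Y=\{1,-1\}$. The state set is $\mathcal S=\{1,2\}$ throughout.

Branch $i$ is an Arbitrarily Varying Binary Symmetric Channel (AVBSC) $\mathcal W_i$. In state $s$ it delivers its input unchanged with probability $w_{i,s}\in[0,1]$ and flips it otherwise. All branches receive the same input, their noise is independent, and the jammer is identical state-constrained (i.s.c.), meaning that it uses one state for all branches. In the terminology of \cite{ANB}, this gives the following channel.

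\begin{definition}[I.s.c. composite independent AVBSC]\label{def:channel}
Given $K$ branches, define the bias vectors $a,b\in[-1,1]^K$ by
\begin{align*}
a_i:=2w_{i,1}-1,\qquad b_i:=2w_{i,2}-1.
\end{align*}
The AVC $\fW$ has input $x\in\mathcal X$, state $s\in\mathcal S$, output $y\in\mathcal Y^K$ and transition probabilities
\begin{align}\label{eq:channel}
w(y|x,1)=\prod_{i=1}^K\frac{1+xa_iy_i}{2},\qquad
w(y|x,2)=\prod_{i=1}^K\frac{1+xb_iy_i}{2}.
\end{align}
For $q\in\mathcal P(\mathcal S)$, the averaged channel $W_q$ is given by $w_q(y|x):=\sum_sq(s)w(y|x,s)$.
\end{definition}

\section{Codes and Performance Measures}\label{sec:codes}
\begin{definition}[Codes and capacities]
A deterministic code of length $n$ and rate $\frac1n\log M$ consists of $M$ codewords in $\mathcal X^n$ and $M$ disjoint decoding sets in $(\mathcal Y^K)^n$. The channel acts memorylessly. The error of the code is the probability of incorrect decoding, averaged over the messages and then maximized over $s^n\in\mathcal S^n$. A CR-assisted code is a random choice of such a code, known to sender and receiver, and its error probability is averaged over this choice as well before the maximization. The capacities $C_d(\fW)$ and $C_r(\fW)$ are the suprema of the rates achievable with error tending to zero by deterministic and by CR-assisted codes, respectively.
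\end{definition}

No power constraints are imposed. Since there are only two inputs, the usual symmetrizability condition \cite{CN}, \cite[Definition~11]{ANB} has a single nontrivial instance.

\begin{definition}[Symmetrizability]\label{def:symm}
The AVC $\fW$ is symmetrizable if there are $u(\cdot|1),u(\cdot|{-1})\in\mathcal P(\mathcal S)$ such that
\begin{align}\label{eq:symm}
\sum_{s\in\mathcal S}u(s|{-1})\,w(y|1,s)=\sum_{s\in\mathcal S}u(s|1)\,w(y|{-1},s)\qquad\text{for all }y\in\mathcal Y^K.
\end{align}
\end{definition}

For the statements about capacities, and only there, we use two coding theorems that hold for every AVC with finite alphabets and finitely many states. First, by \cite{BBT},
\begin{align}\label{eq:Cr}
C_r(\fW)=\min_{q\in\mathcal P(\mathcal S)}\max_{p\in\mathcal P(\mathcal X)}I(p;W_q),
\end{align}
where $I(p;W_q)$ is the mutual information of $W_q$ with input distribution $p$. Second, by \cite{Ahlswede} and \cite[Theorem~1]{CN},
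\begin{align}\label{eq:Cd}
\fW\text{ is not symmetrizable}\quad\Longrightarrow\quad C_d(\fW)=C_r(\fW)>0.
\end{align}

\section{Main Results}\label{sec:results}
\subsection{Symmetrizability and Capacity}\label{subsec:symm}
\begin{theorem}[Non-symmetrizability for three branches]\label{thm:main}
Let $\fW$ be as in Definition~\ref{def:channel} with $K=3$. Suppose that $w_{i,s}\neq1/2$ for all $i\in[3]$ and $s\in\mathcal S$, and that $w_{i,1}\neq1-w_{i,2}$ for at least one $i\in[3]$. Then $\fW$ is not symmetrizable.
\end{theorem}

\begin{remark}
This is \cite[Theorem~1]{ANB} without its additional hypothesis that $w_{i,1}\neq w_{i,2}$ for all $i$.
\end{remark}

The computation that proves Theorem~\ref{thm:main} also locates every exception.

\begin{theorem}[Symmetrizability for any number of branches]\label{thm:all}
Let $\fW$ be as in Definition~\ref{def:channel}, with any $K\geq1$ and any parameters. Then $\fW$ is symmetrizable if and only if at least one of the following holds:
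\begin{enumerate}
\item[(i)] $a=0$ or $b=0$;
\item[(ii)] $b=-a$;
\item[(iii)] $b=-\lambda a$ for some $\lambda>0$, and $a$ has at most two nonzero entries.
\end{enumerate}
In each of these cases there is a $q\in\mathcal P(\mathcal S)$ for which $w_q(\cdot|x)$ does not depend on $x$.
\end{theorem}

\begin{remark}
For $K\leq2$, the criterion says that the line segment from $a$ to $b$ contains the origin. The general case $K=2$ is posed as an open problem in \cite{ANB}, in the remark after the proof of Theorem~2 there.
\end{remark}

\begin{theorem}[Capacity]\label{thm:capacity}
For every $\fW$ as in Definition~\ref{def:channel},
\begin{align*}
C_d(\fW)=C_r(\fW)=\min_{q\in\mathcal P(\mathcal S)}\max_{p\in\mathcal P(\mathcal X)}I(p;W_q).
\end{align*}
This value is a continuous function of $(w_{i,s})\in[0,1]^{2K}$, and it is zero exactly in the cases (i)--(iii) of Theorem~\ref{thm:all}.
\end{theorem}

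\begin{remark}
The formula appears in \cite[Theorem~4]{ANB} for $K=3$ and non-exceptional parameters.
\end{remark}

\subsection{Super-Activation of the Capacities}\label{subsec:super}
The next statement is \cite[Theorem~5]{ANB} when $K=3$.

\begin{theorem}[Super-activation]\label{thm:super}
Let $\fW$ be as in Definition~\ref{def:channel} with $K\geq3$. Suppose that $w_{i,1}<1/2<w_{i,2}$ for all $i\in[K]$, and that $w_{i,1}\neq1-w_{i,2}$ for at least one $i$. Then $C_d(\mathcal W_i)=C_r(\mathcal W_i)=0$ for all $i\in[K]$, whereas $C_d(\fW)=C_r(\fW)>0$.
\end{theorem}

\begin{example}
Let $w_{i,1}=1/4$ and $w_{i,2}=1$ on every branch, so that $b=-2a$. For $K=1$ and $K=2$, case (iii) applies and both capacities are zero. For $K=3$, both are positive. In particular, Theorem~\ref{thm:main} fails with two branches in place of three.
\end{example}

\section{Proofs}\label{sec:proofs}
\subsection{Proofs for Subsection~\ref{subsec:symm}}
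\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that \eqref{eq:symm} holds, and let $T\subseteq[K]$ have odd size. Given the input $x$ and the state, the outputs $y_i$ are independent, with means $xa_i$ in state $1$ and $xb_i$ in state $2$. So their product $y_T$ has mean $xa_T$ or $xb_T$, respectively. Multiplying \eqref{eq:symm} by $y_T$ and summing over $y$ therefore gives
\begin{align}\label{eq:odd}
\alpha\,a_T+\beta\,b_T=0,
\end{align}
where $\alpha:=u(1|1)+u(1|{-1})$ and $\beta:=u(2|1)+u(2|{-1})$ are nonnegative and sum to $2$.

All $a_i$ and $b_i$ are nonzero, so \eqref{eq:odd} forces $\alpha,\beta>0$. With $\lambda:=\alpha/\beta$, the sets $T=\{i\}$ and $T=\{1,2,3\}$ give
\begin{align*}
b_i=-\lambda a_i\quad(i=1,2,3),\qquad b_1b_2b_3=-\lambda\,a_1a_2a_3.
\end{align*}
Substituting the first three equations into the last yields $\lambda^3=\lambda$, hence $\lambda=1$. Thus $b_i=-a_i$, that is, $w_{i,1}=1-w_{i,2}$ for every $i$, contrary to the hypothesis.
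\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\fW$ be symmetrizable. The derivation of \eqref{eq:odd} is valid for all $K$ and all parameters, and the sets $T=\{i\}$ give $\alpha a+\beta b=0$. If (i) fails, then $\alpha,\beta>0$ and $b=-\lambda a$ with $\lambda=\alpha/\beta$. If (iii) fails as well, there is a three-element set $T$ with $a_T\neq0$. For this set, \eqref{eq:odd} gives $\lambda^3=\lambda$, so (ii) holds.

Conversely, suppose that one of (i)--(iii) holds. Then there is a $q\in\mathcal P(\mathcal S)$ with
\begin{align}\label{eq:cancel}
q(1)a_T+q(2)b_T=0\qquad\text{for all $T\subseteq[K]$ of odd size.}
\end{align}
In case (i), take $q(1)=1$ if $a=0$ and $q(1)=0$ otherwise. In case (ii), take $q(1)=1/2$. In case (iii), take $q(1)=\lambda/(1+\lambda)$; this settles $|T|=1$, and $a_T=b_T=0$ whenever $|T|\geq3$. Expanding the products in \eqref{eq:channel}, we obtain
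\begin{align*}
w_q(y|x)=2^{-K}\sum_{T\subseteq[K]}x^{|T|}\,y_T\,\bigl(q(1)a_T+q(2)b_T\bigr).
\end{align*}
By \eqref{eq:cancel}, only sets of even size contribute, so $w_q(y|x)$ does not depend on $x$. Hence $u(\cdot|1)=u(\cdot|{-1})=q$ satisfies \eqref{eq:symm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
If none of (i)--(iii) holds, Theorem~\ref{thm:all} and \eqref{eq:Cd} give $C_d(\fW)=C_r(\fW)>0$. Otherwise, Theorem~\ref{thm:all} supplies a $q$ with $I(p;W_q)=0$ for all $p$, and $0\leq C_d(\fW)\leq C_r(\fW)=0$ by \eqref{eq:Cr}. In both cases the common value is given by \eqref{eq:Cr}. Finally, $I(p;W_q)$ is jointly continuous in $p$, $q$ and $(w_{i,s})$ on a compact set, hence uniformly continuous. Maximizing over $p$ and minimizing over $q$ therefore preserves continuity.
\end{proof}

\subsection{Proof for Subsection~\ref{subsec:super}}
\begin{proof}[Proof of Theorem~\ref{thm:super}]
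We have $a_i<0<b_i$ for all $i$, so each branch on its own falls under case (iii) with $K=1$. For $\fW$, the vectors $a$ and $b$ have $K\geq3$ nonzero entries and $b\neq-a$, so none of (i)--(iii) holds. Both claims now follow from Theorem~\ref{thm:capacity}.
\end{proof}

\section{Discussion and Conclusion}\label{sec:conclusion}
We derived the three-branch theorem of \cite{ANB} directly from the definition of symmetrizability. The only probabilistic fact used is that the mean of a product of independent variables is the product of their means. No matrix is inverted, which is why the hypothesis $w_{i,1}\neq w_{i,2}$ disappears. No uniqueness theorem is invoked, which is why deterministic jamming strategies need no separate treatment.

The proof also explains the number three. In \eqref{eq:odd} the jammer has one free parameter, with which it must cancel the bias of every odd parity of the outputs. With one or two branches, the only odd parities are the outputs themselves. A third branch adds the first new one, and its bias ratio is $\lambda^3$ where the single outputs have $\lambda$.

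The argument relies on the symmetry of the branches and on there being two states. Larger alphabets and the power-constrained setting of \cite[Theorem~6]{ANB} are not treated here.

\end{document}
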